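# Boosting with the Logistic Loss is Inconsistent when Weak Learners Abstain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boosting with the logistic loss and exact line search is known to be consistent over every VC class of $\{-1,+1\}$-valued weak learners with dense span. This paper shows that the guarantee fails when the two output values are $0$ and $1$. There is a distribution with uniform marginal on $[0,1)$, and a class of indicators of unions of three intervals with dense span, for which none of the first $m^{1-o(1)}$ iterates computed from $m$ examples is appreciably better than a constant predictor. The failure survives shrinkage, approximate or least squares selection of weak learners, and infinite data. It leads to an exact criterion: a finite output alphabet guarantees consistency if and only if it omits zero.

The cause is that an abstaining weak learner permits very long steps which barely change the risk. The construction uses these steps to impose a slowly rotating linear constraint on the algorithm. Its error is then carried to finer and finer scales with almost no decrease.

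## 1 Introduction

The consistency theory of boosting offers two kinds of guarantee. If step sizes are restricted in advance, the weak learners may be general bounded functions (Zhang and Yu, 2005). If the line search is unrestricted, the guarantees are for $\{-1,+1\}$-valued weak learners, both with the exponential loss (Bartlett and Traskin, 2007) and with the logistic loss (Telgarsky, 2013).

In Telgarsky's analysis the restriction to $\{-1,+1\}$ looks technical. The algorithm is defined for outputs in $[-1,+1]$, and the separable case is treated in that generality. Binary outputs are used only in the nonseparable case, to turn curvature of the risk into a bound on step sizes. Meanwhile, weak learners which *abstain*, by outputting zero on part of the space, are standard (Schapire and Singer, 1999). Every boosted ensemble of rules consists of them (Cohen and Singer, 1999).

Can the theorem be extended to such classes? It cannot, even to indicator functions of VC dimension at most six.

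### 1.1 Outline

Section 2 fixes the algorithm, and Section 3 states the criterion on output alphabets. Its two directions occupy Sections 4 and 5. The first shows that any finite alphabet without zero is safe, and that a constant cap on steps or a Wolfe search makes every finite alphabet safe. The second contains the counterexample, which is the main contribution. The body gives the construction and the chain of lemmas, and the appendices give complete proofs.

### 1.2 Related Work

The closest result is the consistency theorem of Telgarsky (2013, Section 3), which allows exact, undershooting, and Wolfe line searches. For abstaining weak learners, the results here rule out the first two and establish the third. Convergence with restricted steps is due to Zhang and Yu (2005); see also Biau and Cadre (2017). Section 4 adapts arguments of Zhang and Yu and of Telgarsky.

Existing negative results have other causes. The example of Long and Servedio (2010) uses a class without dense span, over which even the minimizer of the convex risk classifies badly. Mukherjee, Rudin, and Schapire (2013, Theorem 10) use abstention to make AdaBoost exponentially slow. Their instance changes with $m$, and all its good solutions have exponentially large norm. Here the class and distribution are fixed, and a fixed finite combination of weak learners beats every iterate.

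In optimization, Livshits (2003) showed that greedy algorithms can diverge in specially constructed smooth Banach spaces. Ganichev and Kalton (2003) proved convergence in $L^p$ through a sufficient decrease property like inequality (2) below. Bolte and Pauwels (2020) gave smooth convex functions for which exact line search has nonconvergent iterates. None of these concerns sampling, classification error, or dictionaries of bounded VC dimension.

One ingredient is borrowed from the theory of products of projections: $N$ small rotations can move a vector to an orthogonal direction while losing only $O(1/N)$ of its length (Hundal, 2004; Kopecká and Paszkiewicz, 2017). The work here lies in forcing every greedy run to perform such rotations, using only indicator functions, in a way that tolerates sampling.

## 2 Notation and Algorithm

Let $\ell(z):=\ln(1+e^z)$ and $\sigma:=\ell'$, so that $0<\ell''\le 1/4$ and $|\ell'''|\le \ell''$. For a finite measure $\nu$ on $\mathcal X\times\{-1,+1\}$, put
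$$\mathcal L_\nu(f):=\int \ell(-yf(x))\,d\nu(x,y).$$
The source distribution is $\mu$, with $\eta(x):=\Pr[Y=+1\mid X=x]$, and $\widehat\mu$ is the empirical measure of $m$ i.i.d. examples. Write $\mathcal L:=\mathcal L_\mu$ and $\widehat{\mathcal L}:=\mathcal L_{\widehat\mu}$. Let $\mathcal R(f)$ be the error of predicting $+1$ exactly where $f\ge0$. The infima of the two risks over measurable $f$ are $\mathcal L_\star$ and $\mathcal R_\star$.

The excess $\mathcal R(f)-\mathcal R_\star$ is the integral of $|2\eta-1|$ over the set where $f$ disagrees with the Bayes classifier. The excess $\mathcal L(f)-\mathcal L_\star$ is the integral of $\mathrm{KL}(\eta\|\sigma(f))$, where $\mathrm{KL}(p\|p')=\int_p^{p'}\frac{z-p}{z(1-z)}\,dz$. This formula gives
$$\mathrm{KL}(p\|p')\ge 2(p-p')^2,\qquad\text{and}\qquad \mathrm{KL}(p\|p')\le \frac{(p-p')^2}{0.32}\quad\text{if }p,p'\in[0.4,0.8].\tag{1}$$

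An *alphabet* is a finite set $V\subset[-1,1]$ with at least two elements. A class $\mathcal H$ of $V$-valued functions is a *VC class* if the sets $\{h=v\}$ have finite VC dimension. It is *dense* for a distribution if its span is dense in $L^1$ of the marginal on $\mathcal X$. The usual measurability conventions apply; the counterexample is countable.

### 2.1 Algorithm

Fix $\rho\in(0,1]$. A *$\rho$-run* on $\nu$ starts at $f_0:=0$, and at each time $t\ge0$ does the following.

1. With $r_t(h):=\int y\,h(x)\,\sigma(-yf_t(x))\,d\nu$, select $h_t\in\mathcal H$ by one of two rules (where $0/0:=0$):
$$\text{gradient rule:}\qquad |r_t(h_t)|\ge\rho\sup_h|r_t(h)|,$$
$$\text{least squares rule:}\qquad \frac{r_t(h_t)^2}{\int h_t^2\,d\nu}\ge\rho\sup_h\frac{r_t(h)^2}{\int h^2\,d\nu}.$$
2. Let $\bar\alpha_t$ minimize $\varphi_t(\alpha):=\mathcal L_\nu(f_t+\alpha\,\mathrm{sign}(r_t(h_t))\,h_t)$ over $\alpha\ge0$.
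3. Choose any $\alpha_t\in[\rho\bar\alpha_t,\bar\alpha_t]$, and set $f_{t+1}:=f_t+\alpha_t\,\mathrm{sign}(r_t(h_t))\,h_t$.

If $r_t(h_t)=0$, take $\bar\alpha_t=0$. If there is no minimizer, put $\bar\alpha_t=\infty$ and allow any finite $\alpha_t\ge 4|r_t(h_t)|$.

The gradient rule with $\alpha_t=\bar\alpha_t$ is the algorithm of Telgarsky (2013) with its first step size option. The least squares rule and the shrunken step $\rho\bar\alpha_t$ are those of Friedman (2001). Given $a\in(0,1)$, the *output* $\hat f_m$ of a run on $\widehat\mu$ is an iterate of least training error among $f_1,\dots,f_{\lceil m^a\rceil}$. All results hold for every way of making the permitted choices.

## 3 Inconsistency Statement and Analysis Sketch

The analysis splits on whether $0\in V$. Both cases turn on the sufficient decrease inequality
$$\mathcal L_\nu(f_t)-\mathcal L_\nu(f_{t+1})\ \ge\ c\,\alpha_t\,|r_t(h_t)|.\tag{2}$$

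When $0\notin V$, every weak learner acts on every misclassified example. These examples supply curvature, so steps are bounded and (2) holds until the training error is small.

When $0\in V$, a weak learner can avoid all such examples. The line search may then travel very far across a region where the loss is nearly flat. Such a step gains almost nothing, but it can use up a large margin and so obstruct later steps. The counterexample is an unending sequence of these obstructions.

**Theorem 1.** *Let an alphabet $V$, $a\in(0,1)$, and $\rho\in(0,1]$ be given, and consider $\rho$-runs with the gradient rule.*

1. *If $0\notin V$, then $\mathcal R(\hat f_m)\to\mathcal R_\star$ almost surely, for every $\mu$ and every $V$-valued VC class which is dense for $\mu$.*
2. *If $0\in V$, there are a $V$-valued VC class on $[0,1)$, dense for every distribution, and a distribution $\mu$, such that $\liminf_m\mathcal R(\hat f_m)\ge\mathcal R_\star+1/100$ almost surely.*

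If the gap is allowed to depend on $\rho$, one instance defeats all parameter settings.

**Corollary 2.** *There are a distribution $\mu$ and a class $\mathcal H$ of indicators of unions of at most three intervals in $[0,1)$ with the following property. For all $\rho\in(0,1]$ and $a\in(0,1)$, boosting with the gradient rule is inconsistent for $\mu$ over $\mathcal H$, but is consistent for every distribution over $\{2h-1:h\in\mathcal H\}$.*

## 4 The Nonabstaining Case ($0\notin V$)

The positive result also covers two ways of repairing the algorithm when $0\in V$.

**Theorem 3.** *Let $\mathcal H$ be a $V$-valued VC class which is dense for $\mu$. Use the gradient rule, with finite steps $\alpha_t\ge\rho|r_t(h_t)|$. Then $\mathcal R(\hat f_m)\to\mathcal R_\star$ almost surely under any one of the following conditions.*

1. *$0\notin V$ and $\alpha_t\le\bar\alpha_t$.*
2. *$\alpha_t\le\min\{\bar\alpha_t,\alpha_{\max}\}$ for a constant $\alpha_{\max}$.*
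3. *Inequality (2) holds with a constant $c>0$.*

Since $\varphi_t''\le1/4$, one has $\bar\alpha_t\ge4|r_t(h_t)|$. Thus $\rho$-runs and the capped step $\min\{\bar\alpha_t,1\}$ meet the lower bound on $\alpha_t$. The Wolfe conditions used by Telgarsky are (2) with $c=1/3$, together with $\varphi_t'(\alpha_t)\ge\varphi_t'(0)/2$. The latter forces $\alpha_t\ge2|r_t(h_t)|$, so Wolfe steps are covered too.

### 4.1 Step Lengths

**Lemma 4.** *Let $\nu$ be a probability measure, and suppose $\mathcal L_\nu(f_t)\le\ln2$ and $0<\alpha_t\le\bar\alpha_t$.*

1. *If $\alpha_t\le\alpha_{\max}$, then (2) holds with $c=1/(2+2e^{\alpha_{\max}/2})$.*
2. *If $|h_t|\ge v>0$ everywhere and $f_{t+1}$ has error at least $\epsilon>0$ under $\nu$, then $\alpha_t\le1+2/(v^2\epsilon\,\ell''(2/\epsilon))$.*

### 4.2 Proof Sketch of Theorem 3

By Lemma 4, either some early iterate has training error below $\epsilon$, or (2) holds with a constant independent of $m$. In the second case, the argument of Zhang and Yu matches any fixed combination of weak learners within a bounded number of rounds. Uniform convergence transfers the guarantee to $\hat f_m$. The details are in Appendix A.

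## 5 The Abstaining Case ($0\in V$)

**Theorem 5.** *Let $\rho\in(0,1]$ and $\epsilon>0$. There are a distribution $\mu$ with uniform marginal on $[0,1)$, a countable class $\mathcal H$ of indicators of unions of at most three intervals, and a sequence $T_m=m^{1-o(1)}$, with the following properties.*

1. *$\mathcal H$ is dense for every distribution on $[0,1)\times\{-1,+1\}$.*
2. *The best risks of constant predictors satisfy $\mathcal R_{\rm const}\ge\mathcal R_\star+1/80$ and $\mathcal L_{\rm const}\ge\mathcal L_\star+1/80$.*
3. *Every $\rho$-run on $\mu$, with either selection rule, satisfies for all $t\ge0$*
$$\mathcal R(f_t)\ge\mathcal R_{\rm const}-\epsilon\qquad\text{and}\qquad\mathcal L(f_t)\ge\mathcal L_{\rm const}-\epsilon.$$
4. *Almost surely, for all large $m$, every $\rho$-run on $\widehat\mu$, with either rule, satisfies the same inequalities for all $t\le T_m$.*

*All line searches producing these iterates have finite minimizers.*

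No rule for choosing among the first $m^a$ iterates can therefore help, even one which knows $\mu$. The theorem is a worst-case asymptotic statement. It makes no claim about the exponential loss, or about selecting the weak learner and step jointly.

### 5.1 Long Steps

The following device drives the construction. From now on, sets are identified with their indicators, and $\nu(S)$ means $\nu(S\times\{-1,+1\})$.

**Example 6 (A brick and a bait).** Let $B$ carry only positive labels and $C$ only negative labels, with $\nu(C)\ge8\nu(B)>0$. Suppose $f=z$ on $B$ and $f=0$ on $C$. The weak learner $B\cup C$ has $r(B\cup C)\le-3\nu(C)/8$, so selecting it lowers $f$ on both sets. The exact step solves
$$\nu(C)\,\sigma(-\bar\alpha)=\nu(B)\,\sigma(\bar\alpha-z),$$
and hence $\bar\alpha\ge z/2$. However large the margin on $B$ was, at least half of it is lost.

At all times $r(B\cup C)\le\nu(B)$. So the step is attractive while gradients are of order $\nu(C)$, but it cannot be undone until they fall to order $\nu(B)$.

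### 5.2 The Instance

Decreasing $\rho$ only permits more runs, so let $1/\rho$ be a power of two. Let $k_0$ be a large integer. Constants in $O(\cdot)$ depend only on $\rho$, and $o(1)$ tends to zero as $k_0\to\infty$, uniformly in everything else. Define
$$n_k:=2^{k^5},\qquad d_k:=2^{-k}n_k,\qquad N_k:=\text{the power of two in }[k^2,2k^2).$$

**Blocks.** The *main region* is $[0,6)$. Each *level* $k\ge k_0$ is assigned a unit interval: $I_{k_0}:=[5,6)$, and $I_k:=(k\bmod5)+[0,1)$ for $k>k_0$. Cut $I_k$ into $n_k$ equal *blocks*, arranged in consecutive *groups* of $d_{k-1}$ blocks. Each block $b$ has halves $b^+$ and $b^-$.

Set $\eta=0.6$ on $[0,5)$. On blocks of level $k_0$, set $\eta=0.4$ on $b^+$ and $\eta=0.8$ on $b^-$. Write $\eta_k^\pm$ for the value of $\eta$ on the halves of a level $k$ block. In all cases $\eta_k^++\eta_k^-=1.2$.

**Walls.** The *walls* of level $k$ are indexed by $s=(k,i)$ with $0\le i<N_k$. Order these pairs lexicographically, with first element $s_0:=(k_0,0)$ and successor $s+1$. With $\mathbf e_k$ the standard basis vectors, put
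$$\pi_s:=\Big(1-\frac i{N_k}\Big)\mathbf e_k+\frac i{N_k}\mathbf e_{k+1},\qquad \theta_s:=\frac{16^{-ki}}{n_{k+2}},\qquad w_s:=\frac{\rho\,\theta_{s+1}}8 .$$
Both $\pi_s$ and $\pi_{s+1}$ are probability vectors on $\{k,k+1\}$, and they differ by $O(k^{-2})$. Also
$$1/n_{k+3}\ \le\ \theta_{s+1}\ \le\ 16^{-k}\theta_s\ \le\ 16^{-k}/n_{k+2}.\tag{3}$$

**Cells.** Outside the main region, level $k$ has the following disjoint intervals, called *cells*.

| Cell | Number | Length | $\eta$ |
|---|---|---|---|
| joint | one per group | $1/d_{k-1}$ | $1/2$ |
| brick | $1/(d_kw_s)$ for each wall $s$ | $w_s$ | $1$ |
| anchor $Z_s$ | one for each wall $s$ | $w_s$ | $1/2$ |
| bait | $2k/\rho$ per brick of each wall $s\ne s_0$ | $32\theta_s$ | $0$ |

Let $W_s$ be the union of the bricks of wall $s$, which has length $1/d_k$. Lay all bricks end to end from the point $6$, in the order of their walls. Follow them by the remaining cells, level by level, keeping the joints of each level adjacent. All intervals are half-open.

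By Lemma 12 in the appendix, the main region and cells tile an interval $\mathcal X=[0,\Lambda)$ with $\Lambda=6+o(1)$. Until the final rescaling, $\mu$ has *unnormalized* Lebesgue measure as its marginal.

**Weak learners.** A wall $s=(k,i)$ is *attached* to the first $n_k\pi_s(j)$ blocks of level $j$, for $j\in\{k,k+1\}$. These numbers are multiples of $d_k$, so walls attach to whole groups. The class $\mathcal H$ consists of $\emptyset$, $[0,6)$, and the following sets for each level $k$.

- Every block $b$.
- For every block $b$, its *piston* $P_b$: the union of $b^+$, the joint of its group, and all $W_s$ attached to $b$.
- The *rod* $Q_k$: the union of the joints of level $k$.
- For each wall $s$ of level $k$, the anchor $Z_s$, the set $B\cup Z_s$ for each brick $B$, and the *bait set* $B\cup C$ for each bait $C$ of $B$.
- If $k\ge k_0+5$, the *fillers* $I\cup Z_{(k,0)}$. Here $I$ is any of the pieces obtained by cutting $I_{k_0}$, or a cell of level at most $k-5$, into intervals of length $1/n_k$.

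The walls attached to a block are consecutive, so each set is a union of at most three intervals. The fillers serve only to make $\mathcal H$ dense.

### 5.3 Walls as Constraints

The population and the sample can be treated together. For $K>k_0$, call $\nu$ *$K$-accurate* if it puts no negative labels on bricks and no positive labels on baits, and if
$$|\nu(S\times\{y\})-\mu(S\times\{y\})|\le2^{-K}\max\{\mu(S\times\{y\}),\,1/n_{K+10}\}$$
for both labels $y$ and every union $S$ of at most three intervals.

For Lemmas 7–11, fix a $K$-accurate $\nu$ and a $\rho$-run on it. The index $s=(k,i)$ always has $k\le K$. Define
$$g_t:=\sup_{S\in\mathcal H}\frac{r_t(S)^2}{\nu(S)},\qquad \tau_{s_0}:=0,\qquad \tau_{s+1}:=\min\{t:g_t\le\theta_{s+1}\}.$$
Since $|r_t(S)|\le\nu(S)$, the set $S_t$ selected by either rule obeys
$$\nu(S_t)\ \ge\ |r_t(S_t)|\ \ge\ \rho g_t.\tag{4}$$
Nothing else about the selection is used.

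The state of the run is summarized as follows, with time suppressed.

- $u_b$ is the total coefficient of the piston $P_b$. Its averages over a group $G$ and over level $j$ are $u_G$ and $u_j$, and $u:=(u_j)_j$.
- For a brick $B$ of level $j$, its *offset* $\omega(B)$ is $-1/n_j$ times the sum of the coefficients of its bait sets and of its union with the anchor.

A time $t\in[\tau_s,\tau_{s+1}]$ is *quiet* for $s$ if $g_t\le70\theta_{s+1}/\rho$. The lengths of the cells impose the following schedule.

**Lemma 7.** *The time $\tau_{s+1}$ is finite, and the following hold up to that time.*

1. *Every line search has a finite minimizer. No block, piston, or filler of level at least $k+5$ is selected.*
2. *The offsets in walls $s$ and $s+1$ never decrease, and those in later walls remain zero.*
3. *Every bait set of wall $s+1$ is selected at least once, and only at times quiet for $s$.*

By the first part, $f_t$ is constant on each cell of level at least $k$. It is also constant on both halves of each block $b$ of level $k$ or $k+1$, and
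$$u_b=f_t(b^+)-f_t(b^-).\tag{5}$$

A brick receives the sum of very many piston coefficients. Because the risk never increases, a wall of tiny mass then acts as a linear constraint on $u$.

**Lemma 8.** *Let $t\le\tau_{s+1}$. Then $|u_k|+|u_{k+1}|=O(1)$. For $j\in\{k,k+1,k+2\}$, the groups of level $j$ satisfy $\sum_G|u_G-u_j|=O(1)$. If wall $s'$ has level $j$ and $(k,0)\le s'\le(k+2,0)$, then its bricks satisfy*
$$f_t(B)/n_j=\langle\pi_{s'},u\rangle-\omega(B)+O(2^{-k}),\tag{6}$$
$$\langle\pi_{s'},u\rangle\ \ge\ \min_{B\subset W_{s'}}\omega(B)-O(2^{-k}).\tag{7}$$

By (5), a piston coefficient is a jump of $f_t$ within a block. The least excess risk compatible with a jump $v$ in every block of level $j$ is
$$e_j(v):=\min_{z}\Psi_j(z+v,z),\qquad \Psi_j(z,z'):=\tfrac12\mathrm{KL}(\eta_j^+\|\sigma(z))+\tfrac12\mathrm{KL}(\eta_j^-\|\sigma(z')).$$
Put $\mathcal E_k(u):=e_k(u_k)+e_{k+1}(u_{k+1})$, regarded as a function of two variables. At quiet times, only two walls push appreciably against these two levels.

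**Lemma 9.** *At every time quiet for $s$, there are $\Phi_s,\Phi_{s+1}\ge0$ with*
$$\nabla\mathcal E_k(u)=\Phi_s\pi_s+\Phi_{s+1}\pi_{s+1}+O(k^{-4}).$$

Now define
$$E_{s_0}:=E_*:=e_{k_0}(0),\qquad E_{s+1}:=E_s-k^{-7/2},\qquad c_s:=\max\{\langle\pi_s,v\rangle:\mathcal E_k(v)\le E_s\}.$$
Since $\sum_{k\ge k_0}N_kk^{-7/2}=o(1)$, every $E_s$ equals $E_*-o(1)$. The central lemma says that each wall is in place before its predecessor can give way.

**Lemma 10.** *For $\tau_s\le t\le\tau_{s+1}$, every brick of wall $s$ has offset at least $c_s$. Consequently*
$$\langle\pi_s,u\rangle\ge c_s-O(2^{-k})\qquad\text{and}\qquad\mathcal E_k(u)\ge E_s-O(2^{-k}).$$

### 5.4 Proof Sketch of Theorem 5

Lemma 10 keeps the excess logistic risk near its value $E_*$ at the best constant. Since the risk also cannot rise, the jumps must be spread evenly over the blocks. This forces classification errors, and it requires a separate round for almost every piston of a level.

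**Lemma 11.** *For $t\le\tau_{(K,0)}$, the unnormalized risks satisfy*
$$\mathcal L(f_t)-\mathcal L_\star\ge E_*-o(1)\qquad\text{and}\qquad\mathcal R(f_t)-\mathcal R_\star\ge0.1-o(1).$$
*Moreover, $\tau_{(K,0)}\ge n_K/2$.*

The population is $K$-accurate for all $K$, and a sample of size $m$ is $K$-accurate for some $K$ with $n_K=m^{1-o(1)}$. The theorem follows; Appendix B has the proofs.

## Appendix A. Deferred Material from Section 4

### A.1 Line Search Guarantees

**Proof of Lemma 4.** Write $\varphi=\varphi_t$ and $\alpha=\alpha_t$. Then $\varphi'(0)=-|r_t(h_t)|$ and $\varphi'(\alpha)\le0$. Since $|\varphi'''|\le\varphi''$, the function $\varphi''$ changes by a factor of at most $e^z$ over a distance $z$.

For the first part, compare the two halves of the step:
$$\varphi'(\alpha/2)-\varphi'(0)\le e^{\alpha/2}\big(\varphi'(\alpha)-\varphi'(\alpha/2)\big)\le-e^{\alpha/2}\varphi'(\alpha/2).$$
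Thus $-\varphi'(\alpha/2)\ge|r_t(h_t)|/(1+e^{\alpha/2})$. By convexity, $\varphi(0)-\varphi(\alpha)\ge-(\alpha/2)\varphi'(\alpha/2)$, which gives (2).

For the second part, $\mathcal L_\nu(f_{t+1})\le1$ and $\ell(z)\ge z$. By Markov's inequality, mass at most $\epsilon/2$ has $-yf_{t+1}(x)>2/\epsilon$. So mass at least $\epsilon/2$ has $|f_{t+1}|\le2/\epsilon$, and
$$\varphi''(\alpha)\ge\kappa:=v^2\epsilon\,\ell''(2/\epsilon)/2.$$
It follows that $-\varphi'(\alpha-z)\ge\kappa(1-e^{-z})$ for $z\ge0$. Integrating over $[0,\alpha]$ gives $1\ge\kappa(\alpha-1)$. ∎

### A.2 Optimization and Statistical Guarantees

**Proof of Theorem 3.** Fix $\epsilon>0$. Clipping the log-odds of $\eta$ and approximating in $L^1$ gives a finite combination $\bar f$ of weak learners with $\mathcal L(\bar f)\le\mathcal L_\star+\epsilon$. Let $D_0\ge1$ bound the $\ell_1$ norm of its coefficients, and put $D_t:=D_0+\sum_{i<t}\alpha_i$.

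Under each of the three conditions the empirical risk is nonincreasing. By Lemma 4 there is $c>0$, independent of the sample, such that (2) holds whenever $f_{t+1}$ has training error at least $\epsilon$.

Suppose $f_1,\dots,f_T$ all have training error at least $\epsilon$, and $\widehat{\mathcal L}(f_T)>\widehat{\mathcal L}(\bar f)+\epsilon$. For $t<T$, convexity gives $\epsilon\le D_t\sup_h|r_t(h)|$, so $|r_t(h_t)|\ge\rho\epsilon/D_t$. Summing (2),
$$1\ge c\rho\epsilon\sum_{t<T}\frac{\alpha_t}{D_t}\ge c\rho\epsilon\ln\frac{D_T}{D_0}.$$
On the other hand, $\alpha_t\ge\rho^2\epsilon/D_T$ gives $D_T^2\ge T\rho^2\epsilon$. Together these bound $T$ independently of the sample. So for some fixed $T$, either one of $f_1,\dots,f_T$ has training error below $\epsilon$, or $\widehat{\mathcal L}(f_T)\le\widehat{\mathcal L}(\bar f)+\epsilon$.

Let $\mathcal F_m$ consist of combinations of $\lceil m^a\rceil$ weak learners. By Sauer's lemma, applied to $\mathcal H$ and then to halfspaces, the sets $\{f\ge z\}\times\{y\}$ with $f\in\mathcal F_m$ and $z\in\mathbb R$ have $\exp(O(m^a\ln m))$ traces on $2m$ points. By the VC inequality and Borel–Cantelli, their empirical measures converge uniformly, almost surely.

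This gives uniform convergence over $\mathcal F_m$ of the classification risk. Integrating over $z$, it gives the same for the logistic risk of $[f]_M$, the clipping of $f$ to a fixed interval $[-M,M]$.

Choose $M$ with $\ell(-M)\le\epsilon$, so that clipping increases the loss by at most $\epsilon$. In the second alternative above, $\mathcal L([f_T]_M)\le\mathcal L_\star+4\epsilon$ for all large $m$. By (1), as in Zhang (2004), every $f$ satisfies
$$\mathcal R(f)-\mathcal R_\star\le2\int|\sigma(f)-\eta|\,d\mu\le\sqrt{2(\mathcal L(f)-\mathcal L_\star)}.$$
Clipping preserves signs, so $\mathcal R(f_T)\le\mathcal R_\star+\sqrt{8\epsilon}$. Since $\hat f_m$ minimizes training error, in either alternative
$$\limsup_m\mathcal R(\hat f_m)\le\mathcal R_\star+\epsilon+\sqrt{8\epsilon}.$$
Let $\epsilon\to0$ along a sequence. ∎

## Appendix B. Deferred Material from Section 5

### B.1 Basic Properties of the Instance

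**Lemma 12.** *The cells of level $j$ have total length $n_j^{-1+o(1)}$. Each weak learner of level $j$ has length at most $1/n_{j-3}$, and contains $\mu$-mass at least $1/n_{j+4}$ of each label. Blocks, pistons, and fillers of level $j$ have length at most $4^j/n_{j-1}$.*

**Proof.** The joints have total length
$$n_j/d_{j-1}^2=2^{-j^5+10j^4+O(j^3)},$$
which is below $1/n_{j-3}=2^{-j^5+15j^4+O(j^3)}$. For each of the $N_j$ walls, the bricks and anchor have total length at most $2/d_j$. By (3), the baits of the wall have total length
$$O\Big(\frac{j\,\theta_s}{d_j\theta_{s+1}}\Big)=O\Big(\frac{j\,n_{j+3}}{d_jn_{j+2}}\Big)=n_j^{-1+o(1)}.$$

A piston has length at most $1/(2n_j)+(1+N_{j-1})/d_{j-1}+N_j/d_j\le4^j/n_{j-1}$. Apart from pistons and the rod, all weak learners of level $j$ have length at most $2/n_j$.

Each weak learner of level $j$ contains a block, a joint, an anchor, or both a brick and a bait of that level. Since $w_s\ge\rho/(8n_{j+3})$, the bound on label masses follows. ∎

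Next, let $q(v)\in(0.2,1)$ be the solution of $\sigma^{-1}(q)-\sigma^{-1}(1.2-q)=v$. The left side has derivative at least $8$ in $q$, so $q$ is smooth, $0<q'\le1/8$, and $q(0)=0.6$.

**Lemma 13.** *For each level $j$ the following hold.*

1. *The minimum defining $e_j(v)$ is attained where $\sigma(z+v)=q(v)$ and $\sigma(z)=1.2-q(v)$, and $e_j'=(q-\eta_j^+)/2$. In particular $\min e_j=0$, $|e_j'|\le1/2$, and $0<e_j''\le1$. Also $e_j'(0)=0$ for $j>k_0$, whereas $e_{k_0}'(0)>0$ and $E_*\ge0.08$.*
2. *For all $z,z'$, $\;|\sigma(z)-q(z-z')|\le|\sigma(z)+\sigma(z')-1.2|$.*
3. *If finitely many pairs $(z_b,z_b')$ have average difference $v$, then*
$$\operatorname{avg}_b\Psi_j(z_b,z'_b)\ge e_j(v)+\operatorname{avg}_b\Big[(\sigma(z_b)-q(v))^2+(\sigma(z_b')-1.2+q(v))^2\Big].$$

**Proof.** The derivative of $z\mapsto\mathrm{KL}(\eta\|\sigma(z))$ is $\sigma(z)-\eta$. The optimality condition is therefore $\sigma(z+v)+\sigma(z)=1.2$, and differentiating the minimum gives $e_j'$. The value is zero when $q(v)=\eta_j^+$. By (1), $E_*\ge2(0.2)^2$.

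For the second part, $(z,z')$ is a common shift of the optimal pair with the same difference. So $\sigma(z)-q$ and $\sigma(z')-(1.2-q)$ have the same sign, and their sum is $\sigma(z)+\sigma(z')-1.2$.

For the third part, expand both coordinates about the optimal pair for $v$, using
$$\mathrm{KL}(\eta\|\sigma(z))=\mathrm{KL}(\eta\|\sigma(z_*))+(\sigma(z_*)-\eta)(z-z_*)+\mathrm{KL}(\sigma(z_*)\|\sigma(z)).$$
The linear terms contribute $e_j'(v)(z_b-z_b'-v)$, which averages to zero. Apply (1) to the remainders. ∎

Two facts about $c_s$ follow. First, for $\delta\ge0$,
$$\langle\pi_s,v\rangle\ge c_s-\delta\quad\Longrightarrow\quad\mathcal E_k(v)\ge E_s-\delta.\tag{8}$$
Indeed, $v':=v+(\delta,\delta)$ has $\langle\pi_s,v'\rangle\ge c_s$. If $\mathcal E_k(v')<E_s$, a further small shift would contradict the definition of $c_s$. Now use $|e_j'|\le1/2$.

Second, $c_{s+1}$ can always be computed using $\mathcal E_k$. This needs checking only for $s+1=(k+1,0)$, where it holds because $\pi_{s+1}=\mathbf e_{k+1}$ and $\min e_k=\min e_{k+2}=0$.

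### B.2 Proof of Lemma 7

Accuracy gives $\nu(S)\le2\mu(S)+1/n_{K+10}$ for every $S\in\mathcal H$. By (3) and (4), a set selected at a time $t<\tau_{s+1}$ satisfies
$$\nu(S_t)\ge|r_t(S_t)|>\rho\theta_{s+1}=8w_s\ge\rho/n_{k+3}.\tag{9}$$
By Lemma 12, its level is at most $k+6$, and at most $k+4$ if it is a block, piston, or filler. It therefore contains $\mu$-mass at least $1/n_{K+10}$ of each label, as does $[0,6)$. Both labels then have positive $\nu$-mass in $S_t$, so the line search has a finite minimizer. This proves part 1.

The exact step decreases the risk by at least $2r_t(S_t)^2/\nu(\mathcal X)$. By convexity, the step taken achieves at least a $\rho$ fraction of that decrease. By (9) this can happen only finitely often, so $\tau_{s+1}<\infty$.

For part 2, let $B$ be a brick of a wall $s'\ge s$. Then $\nu(B\cup Z_{s'})\le5w_s$, so this set is not selected. A bait set of $B$ has $r_t(B\cup C)\le\nu(B)\le5w_s$. By (9), it can be selected only when $r_t(B\cup C)<0$, and then the offset increases. If $s'\ge s+2$, its mass is at most $70\theta_{s+2}+1/n_{K+10}<\rho\theta_{s+1}$, so it is not selected at all.

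For part 3, a bait set $B\cup C$ of wall $s+1$ has mass at most $70\theta_{s+1}$. By (4), it is selected only when $g_t\le70\theta_{s+1}/\rho$. This is less than $\theta_s$, so $t\ge\tau_s$ and the time is quiet.

Until its first selection, $f_t=0$ on $C$. Since $\nu(C)\ge16\theta_{s+1}$ and $\nu(B)\le\nu(C)/8$, during that period
$$g_t\ge\frac{(3\nu(C)/8)^2}{9\nu(C)/8}=\frac{\nu(C)}8\ge2\theta_{s+1}.$$
So the first selection precedes $\tau_{s+1}$. ∎

### B.3 Proof of Lemma 8

The proof uses $\mathcal L_\nu(f_t)\le\mathcal L_\nu(0)=O(1)$ and $\ell(z)+\ell(-z)\ge|z|$.

For $j\in\{k,k+1\}$, each label has $\nu$-mass at least $1/(20n_j)$ on each half-block. So the average of $|f_t(b^+)|+|f_t(b^-)|$ is $O(1)$, and (5) gives $u_j=O(1)$.

For $j\in\{k,k+1,k+2\}$, let $\lambda$ be the coefficient of the rod $Q_j$. On the joint of a group $G$, the value of $f_t$ is $\lambda+d_{j-1}u_G$, and each label has mass at least $1/(4d_{j-1})$. Hence $\sum_G|u_G+\lambda/d_{j-1}|=O(1)$. Centering at the mean at most doubles this sum, so $\sum_G|u_G-u_j|=O(1)$.

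Consequently, if a union of groups of level $j$ contains $A$ blocks, its piston coefficients sum to $Au_j+O(d_{j-1})$. The pistons containing a brick of a level $j$ wall $s'$ therefore contribute $n_j\langle\pi_{s'},u\rangle+O(d_j)$ to its value. The other sets contribute $-n_j\omega(B)$. This proves (6).

Finally, $W_{s'}$ has only positive labels, with mass at least $1/(2d_j)$. The bound on the risk forces $\max_Bf_t(B)\ge-O(d_j)$. Applying (6) to a maximizing brick gives (7). ∎

### B.4 Proof of Lemma 9

Fix a quiet time and drop the subscript $t$. For a wall $s'$ of level $j'$, define $\Phi_{s'}:=n_{j'}\,r(W_{s'})\ge0$.

**Step 1: small gradients.** Let $j\in\{k,k+1\}$. By (3), $g=O(16^{-k}/n_{k+2})$, and $|r(S)|\le\sqrt{g\,\nu(S)}$ for all $S\in\mathcal H$. Using Lemma 12 and $n_j^2\le n_{j-1}n_{j+1}$, each block $b$ of level $j$ satisfies
$$n_j|r(b)|\le\sqrt{2gn_j},\qquad n_j|r(P_b)|\le\sqrt{2g\,4^jn_{j+1}},\qquad d_{j-1}|r(Q_j)|\le\sqrt{2gn_j}.$$
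All three bounds are $O(2^{-k})$.

**Step 2: balance on one level.** Accuracy gives
$$2n_j\,r(b^\pm)=\eta_j^\pm-\sigma(f(b^\pm))+O(2^{-k}).$$
Adding these and using the bound on $r(b)$ shows $\sigma(f(b^+))+\sigma(f(b^-))=1.2+O(2^{-k})$. By (5) and the first two parts of Lemma 13,
$$e_j'(u_b)=-n_j\,r(b^+)+O(2^{-k}).$$

The set $P_b\setminus b^+$ depends only on the group $G$ of $b$. Put $\phi_G:=n_j\,r(P_b\setminus b^+)$. The bound on $r(P_b)$ gives $e_j'(u_b)=\phi_G+O(2^{-k})$ for all $b\in G$. Since $e_j'$ is monotone, also $e_j'(u_G)=\phi_G+O(2^{-k})$.

Now average over the $n_j/d_{j-1}$ groups. By Lemma 8 and $e_j''\le1$, the average of $e_j'(u_G)$ is $e_j'(u_j)+O(d_{j-1}/n_j)$. The average of $\phi_G$ is
$$\sum_br(P_b\setminus b^+)=d_{j-1}\,r(Q_j)+\sum_{s'}\pi_{s'}(j)\,\Phi_{s'}.$$
Therefore
$$e_j'(u_j)=\sum_{s'}\pi_{s'}(j)\,\Phi_{s'}+O(2^{-k}),\qquad j\in\{k,k+1\}.\tag{10}$$
Only the $O(k^2)$ walls of levels $k-1$, $k$, and $k+1$ appear here. It remains to discard all but two.

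**Step 3: earlier walls.** Let $s'<s$ have level $j'$. Each of its bricks satisfies
$$r(B)=r(B\cup Z_{s'})-r(Z_{s'})\le4\sqrt{g\,w_{s'}}.$$
Summing over its $1/(d_{j'}w_{s'})$ bricks gives $\Phi_{s'}\le2^{j'+2}\sqrt{g/w_{s'}}$. Since $w_{s'}\ge\rho\theta_s/8$, (3) gives $g/w_{s'}=O(16^{-k})$. Thus $\Phi_{s'}=O(2^{-k})$.

**Step 4: later walls.** Let $s'\ge s+2$ have level $k$ or $k+1$. Then
$$\pi_{s'}=\beta\,\mathbf e_{k+1}+(1-\beta)\,\pi_{s''}\qquad\text{for some }\beta\in[1/N_{k+1},1],$$
where $s''=s$ if the level is $k$, and $s''=(k+2,0)$ otherwise. In particular $\pi_{s'}(k+1)\ge1/N_{k+1}$. There are two cases.

- Suppose $u_{k+1}\le2^{-k/2}$. Then $e_{k+1}'(u_{k+1})\le2^{-k/2}$ by Lemma 13. Every term in the sum in (10) is nonnegative, so these later walls have $\sum_{s'}\Phi_{s'}=O(k^22^{-k/2})$.
- Suppose $u_{k+1}>2^{-k/2}$. The offsets of wall $s''$ are nonnegative by Lemma 7, so (7) gives $\langle\pi_{s''},u\rangle\ge-O(2^{-k})$. Hence $\langle\pi_{s'},u\rangle\ge2^{-k/2}/N_{k+1}-O(2^{-k})$. Wall $s'$ has zero offsets, so (6) gives $f\ge d_k$ on it. Thus $\Phi_{s'}\le2^{k+2}e^{-d_k}$.

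In both cases, the walls other than $s$ and $s+1$ contribute $O(k^{-4})$ to (10). ∎

### B.5 Proof of Lemma 10

The two displayed inequalities follow from the claim about offsets, by (7) and (8). That claim is proved by induction on $s$.

For $s=s_0$, the facts $e_{k_0}'(0)>0$ and $\min e_{k_0+1}=0$ give $c_{s_0}=0$. The offsets are nonnegative by Lemma 7.

Assume the claim for $s=(k,i)$, and consider a time quiet for $s$. Since $\pi_{s+1}-\pi_s=O(k^{-2})$, Lemma 9 gives
$$\nabla\mathcal E_k(u)=\Phi\,\pi_{s+1}+\xi,\qquad\Phi:=\Phi_s+\Phi_{s+1},\qquad\|\xi\|=O(k^{-2}).$$
Here $0\le\Phi\le2$, as follows by adding the two coordinates in Lemma 9.

Let $v$ attain the maximum defining $c_{s+1}$, computed using $\mathcal E_k$. By Lemmas 8 and 13, both $(u_k,u_{k+1})$ and $v$ lie in a ball independent of $k$ and $k_0$. On this ball $\mathcal E_k$ is $\kappa$-strongly convex for a constant $\kappa>0$, since $e_j''=q'/2$ for all $j$. Therefore
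$$E_{s+1}\ge\mathcal E_k(v)\ge\mathcal E_k(u)+\Phi\big(c_{s+1}-\langle\pi_{s+1},u\rangle\big)-\frac{\|\xi\|^2}{2\kappa}.$$
The induction hypothesis gives $\mathcal E_k(u)\ge E_s-O(2^{-k})$, so
$$\Phi\big(\langle\pi_{s+1},u\rangle-c_{s+1}\big)\ge k^{-7/2}-O(k^{-4})\ge2k^{-4}.$$
Thus at every time quiet for $s$,
$$\langle\pi_{s+1},u\rangle\ge c_{s+1}+k^{-4}.\tag{11}$$

Fix a brick $B$ of wall $s+1$, and let $j\in\{k,k+1\}$ be its level. Define its deficit
$$D:=\max\{0,\ c_{s+1}+k^{-4}/2-\omega(B)\}.$$
Initially $D=O(1)$, and by Lemma 7 it does not increase up to time $\tau_{s+1}$.

Each of the $2j/\rho$ bait sets of $B$ is first selected at a quiet time before $\tau_{s+1}$. At that time (6) and (11) give $f_t(B)\ge n_jD$, unless $D=0$ already. By Example 6, the step has length at least $\rho n_jD/2$. It therefore multiplies $D$ by at most $1-\rho/2$.

By time $\tau_{s+1}$, then, $D=O(e^{-j})\le k^{-4}/2$, which means $\omega(B)\ge c_{s+1}$. By Lemma 7 applied to $s+1$, this persists until $\tau_{s+2}$. ∎

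### B.6 Proof of Lemma 11

Choose $s=(k,i)\le(K,0)$ with $\tau_s\le t\le\tau_{s+1}$, taking $s=(K,0)$ if $t=\tau_{(K,0)}$. Let
$$X(f):=\int_0^6\mathrm{KL}(\eta\|\sigma(f))\,dx$$
be the excess logistic risk on the main region. By (5), Lemma 13(3), and Lemma 10,
$$\mathcal L(f_t)-\mathcal L_\star\ \ge\ X(f_t)\ \ge\ \mathcal E_k(u)\ \ge\ E_*-o(1).\tag{12}$$

**A matching upper bound.** Let $t_1$ be the first time a set other than $[0,6)$ is selected. For $t\le t_1$, the iterate is constant on the main region. Its excess classification risk there is $0.1$ if the constant is nonnegative, and larger otherwise. So assume $t>t_1$.

Every other weak learner has mass $o(1)$, so (4) gives $g_{t_1}=o(1)$. It follows that $r_{t_1}([0,6))=o(1)$, and hence $\sigma(f_{t_1})=0.6+o(1)$ on the main region. Thus $X(f_{t_1})=E_*+o(1)$. On the cells $f_{t_1}=0$, so they contribute $o(1)$ to its risk.

By Lemma 7, $f_t$ is constant on each grid interval of length $1/(2n_{k+4})$ in the main region. By accuracy, its risks on that region under $\nu$ and $\mu$ agree up to a factor $1\pm2^{-K}$. The same holds for $f_{t_1}$. Since $\mathcal L_\nu(f_t)\le\mathcal L_\nu(f_{t_1})$ and losses are nonnegative,
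$$X(f_t)\le E_*+o(1).$$
Comparing with (12), the remainder in Lemma 13(3) is $o(1)$ for both $j\in\{k,k+1\}$. By Markov's inequality, all but an $o(1)$ fraction of the blocks of level $j$ satisfy
$$|\sigma(f_t(b^+))-q(u_j)|<0.01,\qquad|\sigma(f_t(b^-))-1.2+q(u_j)|<0.01.\tag{13}$$

**Classification errors.** Define $v=(v_k,v_{k+1})$ by $q(v_j)=\eta_j^++0.11$. By (1) and Lemma 13,
$$\mathcal E_k(v)\le2(0.11)^2/0.32<0.076.$$
If $u_j\le v_j$ held for both $j$, Lemma 10 would give $\langle\pi_s,v\rangle\ge c_s-O(2^{-k})$. Then (8) would give $\mathcal E_k(v)\ge0.08-o(1)$, a contradiction. So $q(u_j)>\eta_j^++0.11$ for some $j\in\{k,k+1\}$. Consider the blocks of this level which satisfy (13).

- If $j=k_0$, then $q(u_j)>0.51$, so $f_t>0$ on $b^+$, where $\eta=0.4$.
- If $j>k_0$, then $1.2-q(u_j)<0.49$, so $f_t<0$ on $b^-$, where $\eta=0.6$.

Either way, $f_t$ disagrees with the Bayes classifier on a set of length $1/2-o(1)$ on which $|2\eta-1|=0.2$. This gives the classification bound.

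**Duration.** At $t=\tau_{(K,0)}$, Lemma 10 gives $u_K\ge c_{(K,0)}-O(2^{-K})>0$. A piston has thus been selected, so $t>t_1$, and the second case above holds for some $j\ge K$. At least half the blocks of that level have $f_t(b^+)>0>f_t(b^-)$. By (5), each of their pistons has been selected, so $t\ge n_K/2$. ∎

### B.7 Statistical Guarantees

**Proof of Theorem 5.** Rescale $[0,\Lambda)$ to $[0,1)$ and divide the measure by $\Lambda=6+o(1)$. This changes neither the selection rules nor the line search minimizers.

The span of $\mathcal H$ contains every block. Since anchors belong to $\mathcal H$, it also contains the interval $I$ of every filler. Thus each cell, and each unit interval of the main region, has arbitrarily fine partitions into intervals in the span. These countably many cells and unit intervals tile $\mathcal X$. So uniformly continuous functions, and hence all integrable functions, can be approximated in $L^1$ of any Borel probability measure. This proves part 1.

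Before normalization, the least excess classification risk of a constant lies in $[0.1,\,0.1+o(1)]$. The least excess logistic risk lies in $[E_*,\,E_*+o(1)]$, with $E_*\ge0.08$. This proves part 2 for large $k_0$. Take $k_0$ also large enough that the bounds of Lemma 11 are within $\epsilon$ of these values.

The population is $K$-accurate for every $K>k_0$, and $n_K\to\infty$. So Lemma 11 proves part 3.

For part 4, the sets $S\times\{y\}$ in the definition of accuracy form a VC class. By the relative deviation inequalities (Boucheron, Bousquet, and Lugosi, 2005, Theorem 5.1), with probability at least $1-m^{-2}$, all such sets $F$ satisfy
$$|\widehat\mu(F)-\mu(F)|=O\left(\sqrt{\frac{\mu(F)\ln m}m}+\frac{\ln m}m\right).$$
Let $K$ be the largest integer with $n_{K+11}\le m$. Then $4^Kn_{K+10}\ln(m)/m\to0$ as $m\to\infty$. By Borel–Cantelli, $\Lambda\widehat\mu$ is almost surely $K$-accurate for all large $m$.

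Put $T_m:=n_K/2$. Since $m<n_{K+12}$, one has $\ln T_m/\ln m\to1$. Lemma 11 proves part 4, and Lemma 7 gives the finiteness of the line searches. ∎

## Appendix C. Proof of Inconsistency

**Proof of Theorem 1.** The first part is Theorem 3 under its first condition.

For the second, choose $v\in V\setminus\{0\}$ and multiply the class of Theorem 5 by $v$. As long as line searches have finite minimizers, this leaves the possible sequences of iterates unchanged. Take $\epsilon=1/400$, and note that $\lceil m^a\rceil\le T_m$ for large $m$. ∎

**Proof of Corollary 2.** Partition $[0,1)$ into intervals of lengths $2^{-i}$ for $i\ge1$. On the $i$th, place a rescaled copy of the instance of Theorem 5 with parameters $2^{-i}$ and $\epsilon=1/400$. Let $\mathcal H$ be the union of these classes, extended by zero. It is dense for every distribution.

Given $\rho$, choose $i$ with $2^{-i}\le\rho$. The rounds of a $\rho$-run which select from the $i$th class form a $2^{-i}$-run on the examples in the $i$th interval. Almost surely their number is asymptotic to $2^{-i}m$. Theorem 5 then gives
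$$\liminf_m\mathcal R(\hat f_m)\ge\mathcal R_\star+2^{-i}/100.$$

Since $\emptyset\in\mathcal H$, the span of $\{2h-1:h\in\mathcal H\}$ contains the constants, and hence contains $\mathcal H$. The recoded class is thus a $\{-1,+1\}$-valued VC class which is dense for every distribution, and the first part of Theorem 1 applies. ∎
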